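# Users Become Arms: Minimax Regret of Kernel Bandits with Oracle User Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Bandits (Qi, Ban and He, KDD 2023) attach two user graphs to every arm. The exploitation graph records distances between the users' expected rewards, and the exploration graph records distances between their estimation residuals. Both graphs are estimated from data, and the claimed regret grows only as $\sqrt{\log n}$ in the number of users $n$. We determine what could be achieved if an oracle supplied the true graphs.

We assume that each user's reward is a known offset plus an unknown function of bounded norm in a kernel space. Users are served equally often, and the $a$ candidate arms of each round are fixed in advance. For every bounded kernel of rank at least two, we find the minimax regret up to logarithmic factors, once each user is served a kernel-dependent constant number of times. With the exploitation graph, $n$ users with $a$ arms are as hard as **one user with $na$ arms**. With both graphs, they are as hard as one user with $a$ arms.

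For the ReLU neural tangent kernel in fixed dimension $d$, the true exploitation graph therefore saves a factor of at most $\widetilde O(n^{1/(2d)})$ over treating the users separately. For linear rewards, we also find the minimax regret, up to logarithmic factors, when the edge weights have errors of size $\eta$. The exploitation graph loses its value at $\eta=d^{-1/2}$.

## 1 Introduction

A recommender system that serves many users hopes to learn faster than a collection of independent bandit algorithms. Clustering methods pursue this goal by pooling users with identical preferences. Qi, Ban and He [1] proposed a finer description, in which each arm induces its own weighted graph on the users. In their *exploitation graph*, an edge weight is a known function of the distance between two expected rewards. Their *exploration graph* applies the same function to the residuals of the learner's estimates.

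Their algorithm estimates both graphs and passes them to graph neural networks. Its stated regret over $T$ rounds is $O(\sqrt{T\log(Tna)})$, with no dimension term and no polynomial dependence on $n$. The analysis compares the algorithm with a version that uses the true graphs. This raises the question of how much the true graphs are worth, since the answer limits every method of estimating and processing them.

At first sight they are worth a great deal. The exploitation graph of an arm determines all $n$ rewards up to a common shift and a reflection. However, the reflection is one unknown bit per arm, and the bits of different arms can be stored in the reward functions of different users. We determine the cost of these bits. Our contributions, for the kernel reward model of Section 3, are as follows.

- **[Exact Graphs]** We give the minimax regret, up to logarithmic factors, with no graph, with the exploitation graph, and with both graphs. The exploitation graph turns users into arms, and the exploration graph removes them. (**Theorem 5.1**)
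- **[Inexact Graphs]** For linear rewards, we give the minimax regret, up to logarithmic factors, with an $\eta$-accurate exploitation graph. Errors can be amplified by $\sqrt d$ even with two arms per round. With both graphs and boundedly many arms, they are not amplified. (**Theorem 5.2**)
- **[Algorithm]** The upper bounds use a bandit algorithm that tolerates a factorized error changing in every round. It avoids the $\sqrt a$ and $\sqrt d$ factors paid for general misspecification. (**Theorem 5.3**)
- **[Consequences]** Even with the true exploitation graph, a bound valid for all kernels is at least of order $\min\{T,(na)^{1/4}T^{3/4}\}$. The regret bound of [1] cannot hold as stated. (**Remarks 5.4 and 5.5**)

In the following summary, $\Lambda(A,T)$ is the rate for one user with $A$ arms, defined in Eq. (6). The middle row is the main result. The other rows reduce to single-user problems.

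| Side information | General kernel | Linear rewards in $\mathbb R^d$ |
|---|---|---|
| None | $n\Lambda(a,T/n)$ | $\min\{T,\ (na)^{1/4}T^{3/4},\ \sqrt{ndT}\}$ |
| Exploitation graph | $\Lambda(na,T)$ | $\min\{T,\ (na)^{1/4}T^{3/4},\ \sqrt{dT}\}$ |
| Both graphs | $\Lambda(a,T)$ | $\min\{T,\ a^{1/4}T^{3/4},\ \sqrt{dT}\}$ |

All proofs are in the Appendix.

## 2 Related Works

Collaboration among bandit users has been modeled by a known smoothness graph [2], by unknown clusters that may depend on the arm [3], and by small deviations from a common parameter [4, 5]. Wu and Amini [6] extend the smoothness model to kernels. These models restrict how much users can differ. The graphs of [1] impose no such restriction, and instead measure the differences. A graph defined by reward gaps also appears in [7], on the arms of a single user. To our knowledge, the minimax value of the graphs of [1] has not been determined for kernel rewards.

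For one user, layered elimination [8, 9, 10] gives regret $\widetilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain. Ma and Scarlett [11] prove a general lower bound of this order for kernel bandits. Deb et al. [12] show that several neural bandit bounds can be linear in $T$. Like layered elimination, our upper bounds need arms fixed in advance. Adaptively chosen arms change the rate even for one user [13].

A uniform model error $\sigma$ costs $\sigma\sqrt d\,T$ in linear bandits [14, 15], or $\sigma\sqrt a\,T$ with $a$ arms [16]. Maran and Szepesvári [17] remove this amplification for kernels that can be localized. We use the structure of the error instead. Our spectral projections extend the centering idea of semiparametric bandits [18].

Several tools are borrowed. The arm dictionary is a regularized form of the one in [19]. Importance weighting with a population design and a robust mean appears in [20]. Our lower bounds combine many independent hard bandit problems, as in [21, 9], and use the argument of [22] for each. Nearly orthogonal arms are used in [14, 15].

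## 3 Problem Definition

Let $\phi$ be a known map from an arm space $\mathcal X$ to the unit ball of a Hilbert space. User $u\in[n]$ has expected reward

$$\mu_u(x)=b_u(x)+\langle\theta_u,\phi(x)\rangle,\qquad b_u(x)\in[\tfrac14,\tfrac34],\quad \|\theta_u\|\le\tfrac14. \tag{1}$$

The offsets $b_u$ are known, and the vectors $\theta_u$ are unknown. A linearized user network has this form, with $b_u$ given by its initial output.

In round $t\in[T]$, the learner receives a user $u_t$ and $a\ge2$ candidate arms $x_{t,1},\dots,x_{t,a}$, which may repeat. It selects one arm $x_t$ and observes its reward. Rewards lie in $[0,1]$, have the means in Eq. (1), and are independent across rounds. The sequence of users and candidates is fixed in advance and revealed online. As in [1], each user is served $T/n$ times.

We use the edge function from the analysis in [1].

**Definition 1 (Exploitation Graph).** The exploitation graph of arm $x$ has weights
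$$w^{(1)}_x(u,u')=\exp\big(-|\mu_u(x)-\mu_{u'}(x)|\big).$$

**Definition 2 (Exploration Graph).** Given estimates $f_u(x)$ submitted by the learner, the exploration graph of $x$ has weights
$$w^{(2)}_x(u,u')=\exp\big(-|(\mu_u(x)-f_u(x))-(\mu_{u'}(x)-f_{u'}(x))|\big).$$

**[Learning Objective]** The regret is $\mathbb E\sum_t[\max_i\mu_{u_t}(x_{t,i})-\mu_{u_t}(x_t)]$. We write $R_0,R_1,R_2$ for its minimax value when, before each choice, the learner receives respectively no graph, the exploitation graphs of the candidates, or both graphs of the candidates. The worst case includes the choice of offsets.

**[Inexact Graphs]** An $\eta$-accurate oracle may change each weight by at most $\eta$. It follows a deterministic rule, which is part of the instance and depends only on the round, the arm and the submitted estimates. The corresponding minimax regrets are $R_1^\eta$ and $R_2^\eta$. The learner knows $n,a,T$ and $\eta$.

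**[Comparing with the Original Problem]** In [1] the graphs are hidden and the reward functions are unrestricted. Both of our changes help the learner, so our lower bounds apply to that problem too.

**[Notation]** The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(naT)$, and also of $\log d$ in Theorem 5.2(i). The symbols $\gtrsim$ and $\asymp$ hide constants. We write $\mathbf e_i$ for a coordinate vector and $\|z\|_V^2=\langle z,Vz\rangle$.

## 4 Proposed Framework

The algorithm has three parts. First, it uses the graphs of a few arms to express all rewards through one shared parameter and small private terms. Second, it estimates the rewards of a set of arms in a way that is insensitive to such terms. Third, it uses these estimates to eliminate arms.

### 4.1 From User Graphs to a Shared Parameter

**[Arm Dictionary]** Fix $\delta>0$. We maintain a list $\bar x_1,\bar x_2,\dots$, initially empty, and process candidates in order of appearance. For a candidate $x$, we minimize

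$$\Big\|\phi(x)-\sum_j\alpha_j\phi(\bar x_j)\Big\|^2+\delta^2\|\alpha\|^2. \tag{2}$$

If the minimum is at most $\delta^2$, we keep the minimizer $\alpha$. Otherwise we append $x$ to the list and let $\alpha$ be the new coordinate vector. In both cases,
$$\phi(x)=\sum_j\alpha_j\phi(\bar x_j)+\psi_0,\qquad \|\alpha\|\le1,\quad\|\psi_0\|\le\delta.$$
The list does not depend on the learner's choices. Lemma B.1 gives a bound $D$ on its length, and we pad vectors with zeros to length $D$.

**[Graph Profile]** From an $\eta$-accurate exploitation graph of $\bar x_j$, Lemma B.2 computes a vector $G_j\in[0,1]^n$ with

$$\mu_u(\bar x_j)=c_j+s_jG_j(u)+e_j(u),\qquad c_j\in[0,1],\quad s_j\in\{\pm1\},\quad |e_j(u)|\le15\eta. \tag{3}$$

The shift $c_j$, the reflection $s_j$ and the errors $e_j$ are unknown.

**[Shared and Private Terms]** Substituting into Eq. (1) gives

$$\mu_u(x)=o+\langle z,w\rangle+\langle\psi,\vartheta_u\rangle. \tag{4}$$

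The known quantities are
$$o=b_u(x)-\sum_j\alpha_jb_u(\bar x_j),\qquad z=(\alpha_j,\alpha_jG_j(u))_{j\le D},\qquad \psi=(\psi_0,\,30\eta\sqrt D\,\alpha).$$
The unknown quantities are
$$w=(c_j,s_j)_{j\le D},\qquad \vartheta_u=\Big(\theta_u,\ \frac{(e_j(u))_{j\le D}}{30\eta\sqrt D}\Big).$$
When $\eta=0$, we omit the second components of $\psi$ and $\vartheta_u$. We have $\|z\|^2\le2$, $\|w\|^2\le2D$, $\|\vartheta_u\|\le1$ and $\|\psi\|\le\delta+30\eta\sqrt D$.

### 4.2 Reward Estimation in Spectral Bands

With few users, the vectors $\vartheta_u$ can be learned. With many users, they must be treated as errors. Lemma B.3 reduces both options to a model in which arm $i$ in round $t$ has mean

$$m_t(i)=o_{t,i}+\langle z_{t,i},w\rangle+\langle\psi_{t,i},g_t\rangle,\qquad \|w\|\le B,\quad\|\psi_{t,i}\|\le\sigma,\quad\|g_t\|\le1. \tag{5}$$

All of these quantities are fixed in advance. The learner sees $o_{t,i},z_{t,i},\psi_{t,i}$ in round $t$. It knows $B$, $\sigma$, and a number $\Gamma$ such that
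$$\log\det\Big(I+\sum_t\frac1{|S_t|}\sum_{i\in S_t}z_{t,i}z_{t,i}^\top\Big)\le\Gamma\quad\text{for all nonempty }S_1,\dots,S_T\subseteq[a].$$
Put $E=1+\Gamma+aB^2+T\sigma^2$ and $J=\lceil\log_4a\rceil$.

**[Bands]** An estimator is called in some rounds, each time on a nonempty set $S_t$ of $q_t$ arms. Let $Z_t$ and $\Psi_t$ have rows $z_{t,i}$ and $\psi_{t,i}$ for $i\in S_t$. The eigenvalues of $\Psi_t\Psi_t^\top/q_t$ lie in $[0,\sigma^2]$. For $0\le j<J$, let $P_t^j$ be the spectral projection of this matrix onto $(4^{-j-1}\sigma^2,4^{-j}\sigma^2]$. Let $P_t^J$ be its spectral projection onto $[0,4^{-J}\sigma^2]$. Put $Z_t^j=P_t^jZ_t$, with rows $z_{t,i}^j$.

**[Estimates]** Let $Q_t$ be the set of earlier rounds in which this estimator played. In round $\tau\in Q_t$ it played arm $I_\tau$ and received reward $r_\tau$. Define
$$V_t^j=I+\sum_{\tau\in Q_t}\frac{(Z_\tau^j)^\top Z_\tau^j}{q_\tau},\qquad
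\widehat w_t^j=(V_t^j)^{-1}\sum_{\tau\in Q_t}\Big(r_\tau z^j_{\tau,I_\tau}-\frac{(Z_\tau^j)^\top o_\tau}{q_\tau}\Big).$$
The estimator returns
$$\widehat m_t=o_t+\sum_{j=0}^JZ_t^j\widehat w_t^j,\qquad v_t(i)=(J+1)\sum_{j=0}^J\|z_{t,i}^j\|^2_{(V_t^j)^{-1}}.$$
It then tosses a coin with heads probability $p$. On heads, it plays a uniformly random arm of $S_t$.

The bands balance two effects. In band $j$, the error has root mean square at most $2^{-j}\sigma$. Passing from the root mean square to the maximum loses at most $2^{j+1}$ in that band. The product is $2\sigma$ in every band.

### 4.3 Arm Selection

Let $\varepsilon=\sqrt{E/T}$. If $\varepsilon>1/2$, play arbitrarily. Otherwise, for each level $\ell=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$, put $\Delta_\ell=2^{-\ell}$ and $p_\ell=\varepsilon/(2\Delta_\ell)<1$. Let $H=\lfloor\log_2a\rfloor+1$ and $C=\lceil8\log(aT)\rceil$. Keep a separate estimator, with heads probability $p_\ell$, for each level $\ell$, stage $h\in[H]$ and copy $c\in[C]$.

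> **Algorithm 1 (one round).** Set $\mathcal A=[a]$. For each level $\ell$ in increasing order:
>
> 1. Set $S=\mathcal A$.
> 2. For $h=1,\dots,H$, while $S\ne\emptyset$:
>    - Call the $C$ copies of stage $(\ell,h)$ on $S$ in order. If one of them plays, the round ends immediately.
>    - Let $v(i)$ be the sum of their outputs $v_t(i)$. *Settle* every arm $i$ for which $v(i)$ is at most twice the average of $v$ over $S$: let $\widetilde m(i)$ be a median of its $C$ estimates, and remove $i$ from $S$.
> 3. Remove from $\mathcal A$ every arm $i$ with $\widetilde m(i)<\max_{i'\in\mathcal A}\widetilde m(i')-2\Delta_\ell$.
>
> If no estimator has played after the last level, play any arm of $\mathcal A$ and discard its reward.

Each stage leaves fewer than half of its arms unsettled, so $\widetilde m$ is defined on all of $\mathcal A$ in step 3.

## 5 Theoretical Analysis

The kernel enters through the nonincreasing sequence
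$$\beta_M=\sup_{x_1,\dots,x_M\in\mathcal X}\lambda_{\min}\big[\langle\phi(x_i),\phi(x_j)\rangle\big]_{i,j\le M}\in[0,1].$$
For $A\ge2$, define

$$\Lambda(A,T)=\max_{M\ge2}\ \min\Big\{\sqrt{MT},\ T\sqrt{\beta_M/\lceil M/A\rceil}\Big\},\qquad \Lambda_0=n\Lambda(a,T/n). \tag{6}$$

Throughout, we assume that the features span at least two dimensions, so that $\beta_2>0$, and that $T/n\ge1/\beta_2$. Then $\sqrt T\le\Lambda(A,T)\le T$.

**Theorem 5.1 (Exact Graphs).** *In the model of Section 3, for every such kernel and all $n\ge1$ and $a\ge2$,*
$$R_0=\widetilde\Theta(\Lambda_0),\qquad R_1=\widetilde\Theta\big(\Lambda(na,T)\big),\qquad R_2=\widetilde\Theta\big(\Lambda(a,T)\big).$$
*The constants are universal, and the lower bounds lose no logarithmic factor.*

Applying the theorem to one user shows that $R_1$ equals, up to logarithmic factors, the minimax regret of one user with $na$ arms.

**Theorem 5.2 (Inexact Graphs).** *Under the same assumptions, let $\eta\ge0$.*

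*(i) If $\phi(x)=x$ on the unit sphere of $\mathbb R^d$, with $d\ge2$, then*
$$R_1^\eta=\widetilde\Theta\Big(\Lambda(na,T)+\min\big\{\Lambda_0,\ \eta\sqrt d\,T,\ (nad)^{1/4}\eta^{1/2}T^{3/4}\big\}\Big).$$

*(ii) For every kernel,*
$$\Lambda(a,T)+\min\{\Lambda_0,\eta T\}\ \lesssim\ R_2^\eta\ \le\ \widetilde O\big(\Lambda(a,T)+\min\{\Lambda_0,\eta\sqrt a\,T\}\big).$$

The upper bounds rest on the following result.

**Theorem 5.3 (Factorized Errors).** *In the model of Eq. (5), with independent rewards in $[0,1]$, Algorithm 1 has regret*
$$O\Big(\big(\sqrt{T(1+\Gamma+aB^2)}+\sigma T\big)\log^5(aT)\Big).$$

**Remark 5.4 (Users versus Dimension).** If $\beta_M=1$ for all $M$, then $R_0$ and $R_1$ are both $\widetilde\Theta(\min\{T,(na)^{1/4}T^{3/4}\})$. Thus the exploitation graph cannot improve a dimension-free guarantee beyond logarithms. For a general kernel, let $\gamma_T$ be the supremum of $\log\det(I+K)$ over Gram matrices $K$ of $T$ arms. Appendix D shows that $R_1=\widetilde\Theta(\sqrt{T\gamma_T})$ whenever $na\ge8\gamma_T$. A bound on $R_1$ without $n$ must therefore contain the information gain, even for two arms.

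**Remark 5.5 (The Bound of [1]).** Theorem 5.2 of [1] assumes distinct unit-norm arms, and our hard instances can meet this condition. Partition the unit circle into arcs of lengths proportional to $j^{-2}$, and put $\phi(x)=\mathbf e_j$ on arc $j$. Use the instance of Appendix C.1 with $a=2$ and $n=\sqrt T$, showing a fresh point of the appropriate arc each time. The points can be chosen $1/\mathrm{poly}(T)$ apart, independently of the rewards.

The reward constraint of [1] also holds, since adjacency rows $u$ and $u'$ differ by at least $|\mu_u-\mu_{u'}|/2$ in entry $u$. Every learner has regret $\Omega(T^{7/8})$ on some instance of this family. With fixed depth and failure probability $1/T$, the bound of [1] would give $O(\sqrt{T\log T})$, a contradiction.

**Remark 5.6 (Offsets).** Nonconstant offsets are used only to obtain the dependence on $a$. If $b_u\equiv1/2$, all the lower bounds hold with $a$ replaced by $2$. For bounded $a$, the rates are therefore unchanged.

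## 6 Examples

**[Linear Rewards]** On the unit sphere of $\mathbb R^d$, we have $\beta_M=1$ for $M\le d$ and $\beta_M=0$ otherwise. Taking $M\asymp\min\{d,T,\sqrt{AT}\}$ in Eq. (6) gives

$$\Lambda(A,T)\asymp\min\{T,\ A^{1/4}T^{3/4},\ \sqrt{dT}\}. \tag{7}$$

For large $T$, an exact exploitation graph saves the full factor $\sqrt n$. This saving is sensitive to errors: Theorem 5.2(i) gives $R_1^\eta=\widetilde\Theta(R_0)$ for all $\eta\ge d^{-1/2}$. If $a=2$, $\eta\le d^{-1/2}$ and $n\ge\eta^2dT$, the error term is of order $\eta\sqrt d\,T$ with one graph and $\eta T$ with both.

**[Neural Tangent Kernel]** On the unit sphere of $\mathbb R^d$, the neural tangent kernel of a fully connected ReLU network with biases generates the Sobolev space $H^{d/2}$, with an equivalent norm [23, 24].

**Corollary 6.1.** *Fix $d\ge2$ and a normalized kernel whose space is norm-equivalent to $H^{d/2}(\mathbb S^{d-1})$. With constants depending on the kernel,*
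$$\Lambda(A,T)\asymp\sqrt T\,\min\Big\{T^{\frac{d-1}{2d}},\ (AT)^{\frac{d-1}{4d-2}}\Big\}.$$
*Up to logarithmic factors, $R_0/R_1$ lies between $n^{1/(4d-2)}$ and $n^{1/(2d)}$.*

## 7 Conclusion

For kernel rewards with known offsets and arms fixed in advance, we have determined the value of the two oracle graphs of Graph Neural Bandits up to logarithmic factors. The exploitation graph leaves one reflection per arm unresolved, and this costs as much as multiplying the number of arms by $n$. The exploration graph resolves the reflections. Adaptive arm sequences, the dependence on $a$ with constant offsets, and the $\sqrt a$ gap in Theorem 5.2(ii) are not settled here.

## Appendix A Proof of Theorem 5.3

### A.1 Bounding the Estimation Error

For $y\in\mathbb R^{S_t}$, write $|y|_t^2=q_t^{-1}\sum_iy_i^2$.

**Lemma A.1.** *For $0\le j\le J$, we have $|P_t^j\Psi_tg_t|_t\le2^{-j}\sigma$. Moreover, every $y$ in the range of $P_t^j$ satisfies $\|y\|_\infty\le2^{j+1}|y|_t$.*

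**Proof.** The first claim follows from $\|P_t^j\Psi_t\|_{\rm op}^2\le q_t4^{-j}\sigma^2$.

For $j<J$ and $y\neq0$, write $y=\Psi_tg$ with $g=\Psi_t^\top(\Psi_t\Psi_t^\top)^+y$. Then
$$\|g\|^2=y^\top(\Psi_t\Psi_t^\top)^+y\le4^{j+1}\sigma^{-2}|y|_t^2,$$
and $|y_i|\le\sigma\|g\|$ for every $i$. For $j=J$, use $\|y\|_\infty\le\sqrt a\,|y|_t$. ∎

**Lemma A.2.** *Run one estimator on a deterministic sequence of rounds and sets. Conditionally on its coins, $v_t$ is deterministic and $\operatorname{Var}\widehat m_t(i)\le v_t(i)$. Let $\bar v_t$ be the average of $v_t$ over $S_t$, and put*
$$\mathrm{bias}_t=\max_{i\in S_t}\big|\mathbb E[\widehat m_t(i)\mid\text{coins}]-m_t(i)\big|,\qquad \mathrm{err}_t=\min\{1,\ \bar v_t+\mathrm{bias}_t^2\}.$$
*Then $\mathbb E\sum_t\mathrm{err}_t\le32(J+1)^2E/p$, where the sum is over the rounds in which the estimator is called.*

**Proof.** Condition on the coins, and let $Q$ be the set of rounds with heads. Fix a band $j$ and write $V_t=V_t^j$.

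*Variance.* The summands defining $\widehat w_t^j$ are independent, and $|r_\tau|\le1$. Hence, for every $z$,
$$\operatorname{Var}\langle z,\widehat w_t^j\rangle\le\sum_{\tau\in Q_t}\frac1{q_\tau}\sum_{i\in S_\tau}\langle z,V_t^{-1}z_{\tau,i}^j\rangle^2\le\|z\|^2_{V_t^{-1}}.$$
Cauchy–Schwarz over the bands gives the variance claim.

Put $\lambda_t=q_t^{-1}\sum_i\|z_{t,i}^j\|^2_{V_t^{-1}}$. Each $t\in Q$ multiplies $\det V_t$ by at least $1+\lambda_t$. Since $(Z_t^j)^\top Z_t^j\preceq Z_t^\top Z_t$, we obtain

$$\sum_{t\in Q}\min\{1,\lambda_t\}\le2\Gamma. \tag{8}$$

*Bias.* Let $y_t=P_t^j(m_t-o_t)=Z_t^jw+P_t^j\Psi_tg_t$. The conditional mean $\bar w_t$ of $\widehat w_t^j$ minimizes
$$F_t(w')=\|w'\|^2+\sum_{\tau\in Q_t}|Z_\tau^jw'-y_\tau|_\tau^2=\min F_t+\|w'-\bar w_t\|_{V_t}^2.$$
Put $\nu_t=Z_t^j\bar w_t-y_t$. For every $w'$,
$$|\nu_t|_t\le\sqrt{\lambda_t}\,\|w'-\bar w_t\|_{V_t}+|Z_t^jw'-y_t|_t.$$
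By Cauchy–Schwarz, each $t\in Q$ therefore increases $\min F_t$ by at least $|\nu_t|_t^2/(1+\lambda_t)$.

Evaluating the final objective at $w$ bounds its minimum by $B^2+4^{-j}T\sigma^2$, by Lemma A.1. Since $\nu_t$ lies in the range of $P_t^j$, the same lemma and $4^J<4a$ give

$$\sum_{t\in Q}\frac{\|\nu_t\|_\infty^2}{1+\lambda_t}\le16aB^2+4T\sigma^2. \tag{9}$$

*Combining the bounds.* Treating the cases $\lambda_t\ge1$ and $\lambda_t<1$ separately, Eqs. (8) and (9) yield
$$\sum_{t\in Q}\min\{1,\lambda_t+\|\nu_t\|_\infty^2\}\le32E.$$
The bias vector is the sum of the vectors $\nu_t$ over the bands. Hence $\sum_{t\in Q}\mathrm{err}_t\le32(J+1)^2E$. Finally, $\mathrm{err}_t$ depends only on earlier coins, so $\mathbb E\sum_{t\in Q}\mathrm{err}_t=p\,\mathbb E\sum_t\mathrm{err}_t$. ∎

### A.2 Bounding the Regret

If $\varepsilon>1/2$, the regret is at most $T\le2\sqrt{TE}$. Assume that $\varepsilon\le1/2$.

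Give each estimator its own coins, its own uniform draws, and its own independent copy of the reward table. This preserves the law of the interaction, since only one reward is read per round.

By induction in the calling order, an estimator's input sequence depends only on the randomness of earlier stages and on the coins of earlier copies in its own stage. Lemma A.2 therefore applies conditionally to each estimator.

Fix a stage at level $\ell$. Condition on all randomness of earlier stages and on all coins of this stage. The rounds in which the stage is completed and the arms it settles are now fixed, and the outputs of its copies are independent.

Consider an arm $i$ settled by this stage in round $t$. By Chebyshev's inequality, each copy has error at most
$$2\sqrt{v(i)}+\max_c\mathrm{bias}_t^c\le\Big(8\sum_c\bar v_t^c\Big)^{1/2}+\max_c\mathrm{bias}_t^c\le3\Big(\sum_c\big(\bar v_t^c+(\mathrm{bias}_t^c)^2\big)\Big)^{1/2}$$
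with probability at least $3/4$. By Hoeffding's inequality and a union bound, all medians of the stage satisfy this bound except with probability $ae^{-C/8}\le1/T$.

Say that the stage *fails* in round $t$ if it settles an arm with error greater than $\Delta_\ell$. This has conditional probability at most $9\Delta_\ell^{-2}\sum_c\mathrm{err}_t^c+1/T$. Indeed, the bound is trivial if its first term is at least one, and otherwise it follows from the last display. The expected number of failures of the stage is thus $O(CJ^2E/(p_\ell\Delta_\ell^2))$.

Suppose that no stage below level $\ell$ fails in a round. Then the set entering level $\ell$ contains an optimal arm, and all its arms have gap at most $8\Delta_\ell$. This is immediate for $\ell=1$. The elimination rule preserves it, because an optimal arm survives and every survivor has gap at most $4\Delta_\ell$.

Charge each round to the first level at which a stage fails or a coin lands heads. The played arm belongs to the set entering that level, so it costs at most $8\Delta_\ell$. A round with no such level costs at most $4\varepsilon$. The expected total charged to level $\ell$ is at most
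$$8\Delta_\ell\Big(THCp_\ell+O\Big(\frac{HCJ^2E}{p_\ell\Delta_\ell^2}\Big)\Big)=O\big(HC(\varepsilon T+J^2E/\varepsilon)\big).$$
There are $O(\log T)$ levels, and $\varepsilon=\sqrt{E/T}$. This proves Theorem 5.3. ∎

## Appendix B Proofs of the Upper Bounds

### B.1 Lemmas for the Reduction

Put $L=\log(1+aT^2)$. We use the following case of the restricted invertibility theorem [25]. If $y_1,\dots,y_N\in\mathbb R^r$ satisfy $\sum_iy_iy_i^\top=I_r$, then some $\lfloor r/4\rfloor$ of them have a Gram matrix with smallest eigenvalue at least $r/(4N)$. For $r<4$, the longest vector alone has this property. In either case we obtain at least $r/8$ vectors.

**Lemma B.1.** *If $\delta^2\ge1/T$ and $\delta^2>48L\beta_M$, the dictionary has at most $24LM$ arms.*

**Proof.** Suppose that it has $N\ge1$ arms, with Gram matrix $K$. The successive Schur complements of $K+\delta^2I$ equal $\delta^2$ plus the minimum in Eq. (2). Hence $\det(I+K/\delta^2)>2^N$.

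Let $r$ be the number of eigenvalues of $K$ that are at least $\delta^2/4$. Every eigenvalue is at most $N\le aT$, so $2^N<e^{Lr}(5/4)^N$. Thus $r\ge N/(3L)$.

We have $K\succeq(\delta^2/4)P$, where $P$ projects onto the corresponding eigenvectors. The matrix $P$ is the Gram matrix of vectors $y_i\in\mathbb R^r$ with $\sum_iy_iy_i^\top=I_r$. Restricted invertibility gives an integer $M'\ge N/(24L)$ with
$$\beta_{M'}\ge\frac{\delta^2}4\cdot\frac r{4N}\ge\frac{\delta^2}{48L}>\beta_M.$$
Therefore $M'<M$, which proves the claim. ∎

**Lemma B.2.** *An $\eta$-accurate exploitation graph determines a vector $G$ satisfying Eq. (3).*

**Proof.** Clip the reported weights to $[1/e,1]$ and take negative logarithms. The resulting numbers $\widehat d(u,u')\in[0,1]$ are within $3\eta$ of $|\mu_u-\mu_{u'}|$. Let $(v,v')$ maximize $\widehat d$, and put $G(u)=\widehat d(u,v)$.

Suppose that $\mu_v\le\mu_{v'}$. By maximality, $\mu_v\le\min_u\mu_u+6\eta$. Hence $|\mu_u-\mu_v|$ differs from $\mu_u-\mu_v$ by at most $12\eta$. Eq. (3) follows with $c=\mu_v$ and $s=1$. The other case is symmetric, with $s=-1$. ∎

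**Lemma B.3.** *Suppose that the means, fixed in advance, are*
$$o_{t,i}+\langle z_{t,i},w\rangle+\langle\psi_{t,i},\vartheta_{\iota_t}\rangle+\xi_{t,i},$$
*where $o,z,\psi$ and $\iota_t\in[N]$ are observed. Assume that $z_{t,i},w\in\mathbb R^{2D}$ with $D\ge1$, and that*
$$\|z_{t,i}\|^2\le2,\quad\|w\|^2\le2D,\quad\|\psi_{t,i}\|\le\sigma,\quad\|\vartheta_\iota\|\le1,\quad|\xi_{t,i}|\le\zeta,$$
*for known $\sigma>0$ and $\zeta\geq 0$. Then a learner can achieve regret*
$$\widetilde O\Big(\sqrt{DT}+\min\big\{\sigma T,\ (Na)^{1/4}\sigma^{1/2}T^{3/4}\big\}+\zeta\sqrt a\,T\Big).$$

**Proof.** For $\zeta>0$, the last term equals $\langle\zeta\sqrt a\,\mathbf e_i,\ \xi_t/(\zeta\sqrt a)\rangle$. It is therefore an error of the form in Eq. (5), of size $\zeta\sqrt a$. We apply Theorem 5.3 in one of two ways, choosing the smaller bound.

*Ignoring the private vectors.* Use features $\sqrt a\,z_{t,i}$ and parameter $w/\sqrt a$. Then we may take $\Gamma=2D\log(1+2aT)$ and $aB^2=2D$. Concatenating the two error terms gives one error of size $\sqrt{2(\sigma^2+a\zeta^2)}$. This yields the bound with $\sigma T$.

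*Learning the private vectors.* For $\kappa>0$, use features and parameter
$$\big(\sqrt a\,z_{t,i},\ \kappa\,\mathbf e_{\iota_t}\otimes\psi_{t,i}\big),\qquad\big(w/\sqrt a,\ (\vartheta_\iota/\kappa)_{\iota\le N}\big).$$
We may take $aB^2=2D+Na/\kappa^2$. Fischer's determinant inequality and $\log\det(I+X)\le\operatorname{tr}X$ allow
$$\Gamma=2D\log(1+2aT)+\kappa^2\sigma^2T.$$
With $\kappa^2=\sqrt{Na/(\sigma^2T)}$, we obtain $\Gamma+aB^2=\widetilde O(D)+2\sigma\sqrt{NaT}$. This yields the other bound. ∎

### B.2 Completing the Upper Bounds

**[Exploitation Graph]** Let $A=na$, $\varepsilon=\Lambda(A,T)/T$ and $M=\lfloor T\varepsilon^2\rfloor+1$. Then $2\le M\le2T\varepsilon^2$. Since $\sqrt{MT}>\Lambda(A,T)$, Eq. (6) forces $\beta_M\le\varepsilon^2\lceil M/A\rceil$. By Lemma B.1, we may take

$$\delta^2=49L\varepsilon^2\lceil M/A\rceil,\qquad D=\lceil24LM\rceil=\widetilde O(T\varepsilon^2). \tag{10}$$

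Apply Lemma B.3 to Eq. (4), with $N=n$, $\sigma=\delta$ and $\zeta=0$. The term $\sqrt{DT}$ is $\widetilde O(\varepsilon T)$. If $M\le A$, then $\delta T=\widetilde O(\varepsilon T)$. If $M>A$, then $\delta^2=\widetilde O(\varepsilon^4T/A)$, so $A^{1/4}\delta^{1/2}T^{3/4}=\widetilde O(\varepsilon T)$. Hence $R_1=\widetilde O(\Lambda(na,T))$.

**[No Graph]** The graph of a single user is known. Running the preceding algorithm separately for each user gives $R_0=\widetilde O(\Lambda_0)$. This also bounds $R_1^\eta$ and $R_2^\eta$.

**[Both Graphs]** Submit $f_1=0$ and $f_u=1$ for $u\ne1$. For $u\ne1$,
$$w_x^{(2)}(u,1)=\exp\big(\mu_u(x)-\mu_1(x)-1\big).$$
After clipping to $[e^{-2},1]$, the reported weight determines $\mu_u(x)-\mu_1(x)$ within $8\eta$.

Write Eq. (4) for user 1 alone, whose one-node graph is exact, using Eq. (10) with $A=a$. Add the estimated difference to the known term $o$. Lemma B.3, with $N=1$ and $\zeta=8\eta$, gives
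$$R_2^\eta=\widetilde O\big(\Lambda(a,T)+\eta\sqrt a\,T\big).$$
This completes the upper bounds of Theorems 5.1 and 5.2(ii).

**[Inexact Exploitation Graph]** For linear rewards, $\beta_{d+1}=0$. We may therefore take $\delta=T^{-1/2}$ and $D=\widetilde O(d)$. Apply Lemma B.3 with $N=n$ and $\sigma=\delta+30\eta\sqrt D$. The minimum in that lemma is subadditive in $\sigma$, so
$$R_1^\eta=\widetilde O\big(\min\{\Lambda_0,\sqrt{dT}+U\}\big),\qquad U=\min\{\eta\sqrt d\,T,\ (nad)^{1/4}\eta^{1/2}T^{3/4}\}.$$
By Eq. (7), $\min\{\Lambda_0,\sqrt{dT}\}\asymp\Lambda(na,T)$. The upper bound of Theorem 5.2(i) follows. ∎

## Appendix C Proofs of the Lower Bounds

**Lemma C.1.** *Partition the rounds into blocks, not necessarily consecutive, of size at most $2T/W+1$. Each block repeatedly shows one list of $q\ge2$ arms, padded to length $a$ by repetition. Its rewards are Bernoulli with mean $1/2-\varepsilon$, except for one good arm with mean $1/2+\varepsilon$.*

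*Suppose that the good arms are uniform and independent across blocks, and affect the learner's observations only through rewards. If $\varepsilon\le\frac1{20}\min\{1,\sqrt{Wq/T}\}$, the average regret is at least $\varepsilon T/2$.*

**Proof.** Fix a block of size $\tau$ and the good arms of all other blocks. The assumptions give $\tau\varepsilon^2\le q/100$. Let $N_i$ count the plays of arm $i$ in this block. Write $\mathbb E_i$ when arm $i$ is good, and $\mathbb E_0$ for the process with the same side information and no good arm in the block.

The divergence of $\mathrm{Ber}(1/2-\varepsilon)$ from $\mathrm{Ber}(1/2+\varepsilon)$ is at most $11\varepsilon^2$. The chain rule and Pinsker's inequality give
$$\frac1q\sum_i\mathbb E_iN_i\le\frac\tau q+\frac\tau q\sum_i\sqrt{\tfrac{11}2\varepsilon^2\,\mathbb E_0N_i}\le\tau\Big(\frac12+\sqrt{\frac{11}{200}}\Big)\le\frac{3\tau}4.$$
The block therefore contributes at least $2\varepsilon\cdot\tau/4$. Summing over the blocks proves the lemma. ∎

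### C.1 Exact Graphs

Fix $M\ge2$ with $\beta_M>0$. Choose $M$ arms whose Gram matrix is at least $\beta I$, where $\beta=\beta_M/2$. Any vector $y$ of values on these arms is realized by some $\theta$ with $\|\theta\|\le\|y\|/\sqrt\beta$.

For $n'\in\{1,n\}$, put
$$q=\min\{a,M\},\qquad N=\min\{n',\lfloor M/q\rfloor\},\qquad k=\lfloor M/(Nq)\rfloor.$$
Then $M/2\le Nkq\le M$. Also $k\le\lceil M/(n'a)\rceil$: either $N=\lfloor M/q\rfloor$ and $k=1$, or $N=n'$ and $q=a$. Set
$$\varepsilon=\tfrac1{20}\min\Big\{\sqrt{Nkq/T},\ \sqrt{\beta/k}\Big\}.$$

Divide the users into $N$ groups as evenly as possible. Give each group $k$ lists of $q$ arms, with all lists disjoint. Divide each group's rounds as evenly as possible among its lists. Choose one uniformly random good arm in each list, independently.

A user's offset is $1/2-\varepsilon$ on the arms of its own group and $1/2$ elsewhere. Its parameter takes the value $2\varepsilon$ on its group's good arms and $0$ on the rest of the $M$ arms. Thus $\|\theta_u\|\le2\varepsilon\sqrt{k/\beta}\le1/4$.

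Whenever the graphs do not depend on the good arms, Lemma C.1 applies with $W=Nk$. Maximizing over $M$ then gives regret at least $\varepsilon T/2\gtrsim\Lambda(n'a,T)$.

**[Exploitation Graph]** Take $n'=n$. On any displayed arm, the users in the owning group have a common reward $1/2\pm\varepsilon$, and all other users have reward $1/2$. The edge weights are $e^{-\varepsilon}$ between these two sets and $1$ within them, whichever sign holds. Hence $R_1\gtrsim\Lambda(na,T)$.

**[Both Graphs]** Take $n'=1$, so that all users are identical. The exploitation weights equal $1$, and the exploration weights depend only on the submitted estimates. Hence $R_2^\eta\gtrsim\Lambda(a,T)$ for every $\eta\ge0$.

**[No Graph]** Give each user an independent copy of the single-user construction for horizon $T/n$, on the same arms. Lemma C.1 with $W=nk$ gives $R_0\gtrsim\Lambda_0$. This completes the proof of Theorem 5.1. ∎

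For Remark 5.6, run the constructions with $a=2$, so that $q=2$. Use the offset $1/2$, and let $\theta_u$ take the values $\pm\varepsilon$ on its own $2k$ arms. Its norm is at most $\varepsilon\sqrt{2k/\beta}$, which is within the bound used above. The same replacement works in Appendix C.2.

### C.2 Inexact Graphs

**[Both Graphs]** In the no-graph construction, replace $\varepsilon$ by $\min\{\varepsilon,\eta/2\}$. The users' rewards on each displayed arm now differ by at most $\eta$. An $\eta$-accurate oracle may therefore report both graphs as if the users were identical. Lemma C.1 gives $R_2^\eta\gtrsim\min\{\Lambda_0,\eta T\}$. This completes the proof of Theorem 5.2(ii).

**[Exploitation Graph]** We already know that $R_1^\eta\gtrsim\Lambda(na,T)$. Assume $\eta>0$, and put
$$\rho=\min\Big\{\frac14,\ \eta\sqrt{\frac d{8\log(16n^2d)}}\Big\},\qquad q=\min\{a,d\}.$$
For an integer $1\le k\le d/q$, set
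$$\varepsilon=\tfrac1{20}\min\{\sqrt{nkq/T},\ \rho/\sqrt k\}.$$

Give each user an independent, uniformly random orthonormal basis of $\mathbb R^d$. Form $k$ disjoint lists of $q$ arms from this basis, and divide the user's rounds among them as before. Choose independent uniform good arms. Let $\theta_u$ be $2\varepsilon$ times the sum of the user's good arms, so that $\|\theta_u\|\le\rho$. The offset is $1/2-\varepsilon$ on the user's own arms and $1/2$ elsewhere.

For each arm, the oracle reports the graph in which the owner is at distance $\varepsilon$ from all other users, who coincide. Conditionally on the bases, this report does not depend on the good arms. Lemma C.1, with $W=nk$, gives average regret at least $\varepsilon T/2$.

It remains to check the accuracy of the reports. An arm $x$ owned by a user other than $u$ is uniform on the sphere and independent of $\theta_u$. The spherical cap bound gives
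$$\Pr\big(|\langle\theta_u,x\rangle|>\eta/2\big)\le2e^{-d\eta^2/(8\rho^2)}\le\frac1{8n^2d}.$$
There are at most $n^2d$ such pairs. With probability at least $7/8$, every reported weight is therefore $\eta$-accurate. The regret never exceeds $2\varepsilon T$, so the remaining outcomes contribute at most $\varepsilon T/4$. Some valid instance thus has regret at least $\varepsilon T/4$.

Finally, let $k^*=\rho\sqrt{T/(nq)}$. If $k^*<1$, take $k=1$, which gives regret $\gtrsim\rho T$. Otherwise take $k=\lfloor\min\{k^*,d/q\}\rfloor$, which gives regret $\gtrsim\sqrt{nkqT}$. In both cases,
$$R_1^\eta\gtrsim\min\big\{\rho T,\ \sqrt{ndT},\ (nq)^{1/4}\rho^{1/2}T^{3/4}\big\}.$$
If $q=d$, the third term is the geometric mean of the first two. We may therefore replace $q$ by $a$ without changing the minimum. Substituting $\rho$ and using Eq. (7) proves the lower bound of Theorem 5.2(i). ∎

## Appendix D Evaluating the Rate

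**[Information Gain]** For $M\le T$, repeat each of $M$ nearly extremal arms at least $\lfloor T/M\rfloor$ times. This gives
$$\gamma_T\ge M\log\Big(1+\frac{T\beta_M}{2M}\Big)\ge\frac14\min\{M,T\beta_M\}.$$
The resulting bound also holds for $M>T$, by monotonicity of $\beta_M$. Hence $\Lambda(A,T)^2\le4T\gamma_T$.

If $A\ge8\gamma_T$, the value of $M$ in Eq. (10) is therefore at most $A$. By Lemma B.1, the features of any $T$ arms then lie within $\delta=\widetilde O(\varepsilon)$ of a subspace of dimension $D=\widetilde O(T\varepsilon^2)$. Fischer's inequality gives
$$\gamma_T\le D\log(1+T)+T\delta^2=\widetilde O\big(\Lambda(A,T)^2/T\big).$$
This proves the claim in Remark 5.4.

**[Proof of Corollary 6.1]** Let $r=M^{-1/(d-1)}$. We show that $\beta_M\asymp r$.

Among any $M\ge2$ points of the sphere, some pair $x,x'$ is at distance $O(r)$. The Sobolev embedding $H^{d/2}(\mathbb S^{d-1})\subset C^{1/2}$ gives $\|\phi(x)-\phi(x')\|^2=O(r)$. Hence $\beta_M=O(r)$.

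Conversely, choose $M$ disjoint caps of radius comparable to $r$. On each, place a rescaled smooth bump $\chi_i$ equal to one at the center. For $f=\sum_iy_i\chi_i$, disjointness gives
$$\|f\|_{L^2}^2=O(r^{d-1}\|y\|^2),\qquad \|f\|_{H^d}^2=O(r^{-d-1}\|y\|^2).$$
Therefore $\|f\|_{H^{d/2}}^2\le\|f\|_{L^2}\|f\|_{H^d}=O(\|y\|^2/r)$. The Gram matrix $K$ of the centers thus satisfies $y^\top K^{-1}y=O(\|y\|^2/r)$ for all $y$, so $\beta_M\gtrsim r$.

The two terms of Eq. (6) now balance at
$$M\asymp\min\big\{T^{(d-1)/d},\ (AT)^{(d-1)/(2d-1)}\big\},$$
which gives the stated formula for $\Lambda$. The corresponding branches of $n\Lambda(a,T/n)$ and $\Lambda(na,T)$ have ratios $n^{1/(2d)}$ and $n^{1/(4d-2)}$. The ratio of the two minima lies between these values. ∎
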